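# Hölder Stability of the Linear Partial Gromov-Wasserstein Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear Gromov-Wasserstein (LGW) and linear partial Gromov-Wasserstein (LPGW) embeddings compare $K$ metric measure spaces by aligning each of them with one reference space. They need $K$ transport problems instead of $\binom K2$, but it has not been known whether nearby spaces receive nearby embeddings. We show that no fixed nontrivial reference has this property, and that a random one does. An arbitrarily small random perturbation of any finite reference makes the embedding Hölder stable at every $d$-dimensional metric measure space, with exponent $1/(10(d+2))$ for the squared discrepancy. The estimate covers both the balanced and the partial problem, approximately optimal plans, and adversarial perturbations of the target. In particular, LGW is bi-Hölder equivalent to the Gromov-Wasserstein distance in mean square. The order $1/d$ is optimal: no nontrivial random reference satisfies such an estimate with exponent above $4/d$, even for point clouds in $\mathbb R^d$. Linear optimal transport, by contrast, has a dimension-free exponent.

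## 1 Introduction

**Linear optimal transport and its stability.** Linear optimal transport (LOT) represents a measure by its optimal transport map from a fixed reference [1]. Quantitative stability justifies this representation. For a regular reference and targets in a bounded subset of $\mathbb R^d$, the LOT distance lies between the Wasserstein distance and a constant times a power of it. The power does not depend on $d$ [2, 3, 4].

**Linear GW, linear partial GW, and the missing guarantee.** Beier, Beinert and Steidl [5] carried this construction over to the Gromov-Wasserstein (GW) distance [6]. Bai, Kothapalli, Du, Diaz Martin and Kolouri [7] extended it to the partial GW (PGW) distance of [8]. The available comparison, for a reference $\mathbb X$, is [5, Lemma III.2]:
$$GW(\mathbb Y^1,\mathbb Y^2)\le LGW(\mathbb Y^1,\mathbb Y^2;\mathbb X)\le GW(\mathbb X,\mathbb Y^1)+GW(\mathbb X,\mathbb Y^2).$$
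Its right side does not tend to zero as $\mathbb Y^2$ approaches $\mathbb Y^1$. In [7], the metric property is obtained by assuming unique optimal plans, while approximation quality and robustness to outliers are studied experimentally. Related work treats Monge maps for Euclidean gauges [9] and stability of optimal couplings for regularized GW [10]. We know of no earlier stability estimate for the LGW or LPGW embedding. The difficulty is non-convexity: very different alignments can have almost the same cost.

**Contributions.**

- We construct one random reference, arbitrarily close to a prescribed finite one, for which the LPGW embedding is Hölder stable at every finite-dimensional target (Theorem 3.1). The construction depends neither on the targets, nor on their dimension, nor on the penalty $\lambda$.
- We deduce a two-sided comparison with the PGW distance, almost sure uniqueness of the embedding, robustness to outliers, and a guarantee for finite references (Corollary 3.2 and Proposition 3.3).
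- We prove that randomness is necessary and that the exponent must decay like $1/d$, whatever the law of the reference (Theorem 4.1).

Several tools have precedents. Separating near-minimizers by random weights is the idea of the isolation lemma and of winner-gap estimates [11, 12]. Moving a plan to a nearby target by gluing is standard in stability theory [13, 14]. Our separation estimate for random clouds resembles the lower-bound argument of [15], and our discontinuity proof is in the spirit of [16].

## 2 Background

### 2.1 The GW and Partial GW Distances

A **gm-space** $\mathbb Y=(Y,g_Y,\nu)$ is a standard Borel space with a finite measure $\nu$ and a bounded symmetric Borel gauge $g_Y$. We write $|\nu|$ for the total mass. Reference spaces $\mathbb X=(X,g,\mu)$ have $|\mu|=1$.

For $0<\lambda<\infty$, a **plan** is a nonnegative measure $\gamma$ on $X\times Y$ with marginals $\gamma_X\le\mu$ and $\gamma_Y\le\nu$. Set
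$$Q(\gamma):=\langle |g-g_Y|^2-2\lambda,\gamma^{\otimes2}\rangle,\qquad F(\mathbb Y):=\inf_\gamma Q(\gamma).$$
The **PGW distance** is given by $PGW_\lambda^2(\mathbb X,\mathbb Y)=F(\mathbb Y)+\lambda(|\mu|^2+|\nu|^2)$. The same formula defines it between any two gm-spaces. A plan is **$\eta$-optimal** if $Q(\gamma)\le F(\mathbb Y)+\eta$.

We include the balanced problem as $\lambda=\infty$. In that case all measures are probabilities, plans are couplings, every term containing $\lambda$ is omitted, and $PGW_\infty=GW$.

Let $\mathcal C(d,A,R)$ consist of the compact metric spaces $(Y,d_Y)$, with gauge $g_Y=d_Y^2$ and any finite measure, such that:

- the diameter is at most $R$;
- for every $r\in(0,1]$, the space has a partition into at most $Ar^{-d}$ Borel sets of diameter at most $r$.

This covers bounded shapes in $\mathbb R^d$ and compact Riemannian manifolds. A gauge $d_Y^s$ with $0<s\le2$ is covered by using the metric $d_Y^{s/2}$, which changes the dimension to $2d/s$.

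### 2.2 The LPGW Embedding and Discrepancy

If $\gamma$ is induced by a map $T$, the **LPGW embedding** of [7], in its reduced form, is $(\gamma_X,k_\gamma,|\gamma_c|)$, where
$$k_\gamma(x,x'):=g(x,x')-g_Y(Tx,Tx'),\qquad |\gamma_c|:=|\nu|^2-|\gamma|^2 .$$

For arbitrary plans from $\mathbb X$ to $\mathbb Y^1$ and $\mathbb Y^2$, write $\gamma^i(dx,dy)=f^i(x)\mu(dx)\gamma^i_x(dy)$ with probability kernels $\gamma_x^i$. Glue them by
$$\pi(dx,dy^1,dy^2):=(f^1\wedge f^2)(x)\,\mu(dx)\,\gamma^1_x(dy^1)\,\gamma^2_x(dy^2),$$
and define
$$\Delta(\gamma^1,\gamma^2):=\langle|g_{Y^1}-g_{Y^2}|^2,\pi^{\otimes2}\rangle+\lambda\big(|\gamma^1|^2+|\gamma^2|^2-2|\pi|^2\big).\tag{1}$$
For plans induced by maps, the first term is the squared $L^2$ distance between $k_{\gamma^1}$ and $k_{\gamma^2}$ on the commonly transported mass. The quantity computed in [7] is then $\Delta+\lambda(|\gamma_c^1|+|\gamma_c^2|)$.

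The general **LPGW discrepancy** of [7] is on the squared scale and minimizes over all partial gluings. The measure $\pi$ is one such gluing, and each gluing projects to a plan between $\nu^1$ and $\nu^2$. Hence
$$PGW_\lambda^2(\mathbb Y^1,\mathbb Y^2)\le LPGW_\lambda(\mathbb Y^1,\mathbb Y^2;\mathbb X,\gamma^1,\gamma^2)\le\Delta(\gamma^1,\gamma^2)+\lambda(|\gamma^1_c|+|\gamma^2_c|).\tag{2}$$
The last term charges for target mass that is not matched to the reference. It is present in the LPGW discrepancy even when the two targets and the two plans coincide. Stability of the embedding is therefore a question about $\Delta$.

## 3 Stability of the Linear Partial Gromov-Wasserstein Embedding

Let $\mathbb X_0$ be any reference with $N_0\ge2$ points of equal mass and a gauge $g_0$ that is nonnegative on the diagonal. Fix $\tau\in(0,1]$. For $k\ge1$, set
$$N_k:=N_{k-1}^2,\qquad a_k:=\tau2^{-k-2},\qquad \sigma_k:=a_kN_k^{-3/2}.$$
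Let $X:=[N_0]\times\prod_{k\ge1}[N_{k-1}]$, and let $\mu$ be the product of the uniform measures. A **level-$k$ cell** is obtained by fixing the coordinates $0,\dots,k$. There are $N_k$ such cells, each of mass $1/N_k$.

Let $\mathbf 1_k(x,x')$ indicate that $x$ and $x'$ lie in the same level-$k$ cell. To every unordered pair $\{c,c'\}$ of level-$k$ cells, including $c=c'$, attach a uniform variable $\xi_k(c,c')\in[-1,1]$. All these variables are independent. The **random reference** is $\mathbb X=(X,g,\mu)$, where
$$g:=g_0+\tau+\sum_{k\ge1}\big(-a_k\mathbf 1_k+\sigma_k\xi_k\big).\tag{3}$$
The gauge is continuous on the compact space $X$, and $|g-g_0|\le2\tau$.

The terms in (3) have separate roles. The term $-a_k\mathbf 1_k$ rewards sending each cell to a small part of the target. The shift $\tau$ rewards transporting a cell either entirely or not at all. The noise separates competing alignments.

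**Theorem 3.1.** *Let $\lambda\in(0,\infty]$, $d\ge0$, $A,R\ge1$, and*
$$\theta:=\frac1{10(d+2)}.$$
*There is a constant $C$, depending only on $\lambda,d,A,R,\mathbb X_0,\tau$, with the following property. For every $\mathbb Y^1\in\mathcal C(d,A,R)$ there is a random variable $L\ge0$ with $\mathbb EL\le C$ such that, almost surely,*
$$\Delta(\gamma^1,\gamma^2)\le L\,\big(PGW_\lambda(\mathbb Y^1,\mathbb Y^2)+\eta\big)^{\theta}\tag{4}$$
*simultaneously for all gm-spaces $\mathbb Y^2$ with $|g_{Y^2}|\le R^2$, all $\eta\ge0$, and all $\eta$-optimal plans $\gamma^i$ from $\mathbb X$ to $\mathbb Y^i$.*

The second space need not be metric or finite-dimensional, and it may be chosen after the reference is revealed. The proof is in Appendix A.

**Corollary 3.2.** *Let $\mathbb Y^1\in\mathcal C(d,A,R)$, let $|g_{Y^2}|\le R^2$, and let $\gamma^1,\gamma^2$ be optimal.*

1. *Almost surely, all optimal plans to $\mathbb Y^1$ are induced by maps and give the same LPGW embedding.*
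2. *Suppose that $\lambda=\infty$, or that $|\nu^1|,|\nu^2|\le1$ and $2\lambda>(\|g_0\|_\infty+2\tau+R^2)^2$. Then*
$$PGW^2_\lambda(\mathbb Y^1,\mathbb Y^2)\le LPGW_\lambda(\mathbb Y^1,\mathbb Y^2;\mathbb X,\gamma^1,\gamma^2)\le L\,PGW_\lambda(\mathbb Y^1,\mathbb Y^2)^\theta .$$
*For any other $\lambda$ and masses, this holds after adding $\lambda(|\gamma_c^1|+|\gamma_c^2|)$ on the right.*
3. *For $\lambda=\infty$, the LGW embedding is a bi-Hölder embedding of $\mathcal C(d,A,R)$ into Hilbert space:*
$$GW(\mathbb Y^1,\mathbb Y^2)\le\|k_{\gamma^1}-k_{\gamma^2}\|_{L^2(\mathbb P\otimes\mu\otimes\mu)}\le C^{1/2}\,GW(\mathbb Y^1,\mathbb Y^2)^{\theta/2}.$$
4. *Let $\lambda<\infty$, and let $\mathbb Y^2$ be obtained from $\mathbb Y^1$ by adding arbitrary outliers of total mass $t$. Then $\Delta(\gamma^1,\gamma^2)\le L\,(\lambda t(2|\nu^1|+t))^{\theta/2}$.*

### 3.1 Implementation in the discrete setting

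Let $G_k$ be the gauge obtained by stopping the sum in (3) at level $k$, with $G_0:=g_0+\tau$. It defines a reference $\mathbb X_k$ on the $N_k$ cells.

For a plan $\gamma^i$ from $\mathbb X_k$, store its first marginal $q^i$ and two matrices $M^i,S^i$. Their $(c,c')$ entries are the means of $g_{Y^i}$ and $g_{Y^i}^2$ under the product of the conditional laws given $c$ and $c'$. With $w:=q^1\wedge q^2$ and entrywise products,
$$\Delta(\gamma^1,\gamma^2)=w^\top\big(S^1+S^2-2M^1\odot M^2\big)w+\lambda\big(|q^1|^2+|q^2|^2-2|w|^2\big).$$
Thus $K$ targets need $K$ transport problems, and each later comparison takes $O(N_k^2)$ operations.

**Proposition 3.3.** *In the setting of Theorem 3.1, plans that are $\eta$-optimal for $\mathbb X_k$ satisfy*
$$\Delta(\gamma^1,\gamma^2)\le L\,\big(PGW_\lambda(\mathbb Y^1,\mathbb Y^2)+\eta+CN_k^{-2}\big)^\theta .$$

Corollary 3.2 and Proposition 3.3 are proved in Appendix B.

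## 4 Limits of Linearization

We now allow any reference. Let $(X,\mu)$ be a standard probability space, and let $g$ be a jointly measurable random gauge, bounded for each realization. A **point cloud** is a finitely supported measure on $\mathbb R^d$ with gauge $|y-y'|^2$.

For $\lambda<\infty$, a reference could be stable merely by discarding every target. We call it **nontrivial** if, with positive probability, $F(\mathbb Y)<0$ for some point cloud. For example, (3) is nontrivial when $g_0$ vanishes on the diagonal and $2\tau^2<\lambda$. For $\lambda=\infty$, every reference counts as nontrivial.

**Theorem 4.1.** *Let $d\ge1$ be an integer, and let the reference be nontrivial.*

1. *Let $\lambda<\infty$. There are $c,C,p>0$ and, for every large $n$, point clouds $\mathbb Y^1_n,\mathbb Y^2_n$ of mass $2$ in a fixed ball with*
$$PGW_\lambda(\mathbb Y_n^1,\mathbb Y_n^2)\le Cn^{-1/2},$$
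*such that, with probability at least $p$, every pair of optimal plans satisfies $\Delta(\gamma^1,\gamma^2)\ge cn^{-2/d}$. Hence (4), with $\mathbb EL$ bounded uniformly over such clouds, requires $\theta\le4/d$, even when $\eta=0$.*
2. *Let $\lambda=\infty$. If (4) holds with $\mathbb EL$ bounded uniformly over point clouds in the ball of radius $2$, then $\theta\le4/d$.*
3. *Let $\lambda\in(0,\infty]$, and suppose the reference is deterministic. For every choice $\mathbb Y\mapsto\gamma_{\mathbb Y}$ of optimal plans, there are point clouds $\mathbb Y_j,\mathbb Y$ in a common ball with*
$$PGW_\lambda(\mathbb Y_j,\mathbb Y)\to0\qquad\text{and}\qquad\Delta(\gamma_{\mathbb Y_j},\gamma_{\mathbb Y})\not\to0.$$

Parts (1) and (2) exploit a gap between two scales. Independent clouds of $n$ points differ at scale $n^{-1/d}$, but their costs against any reference differ only at scale $n^{-1/2}$. A target containing both clouds therefore has two nearly tied alignments. The proof is in Appendix C.

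## 5 Summary

The LPGW embedding cannot be continuous for a fixed nontrivial reference, but a small random perturbation makes it Hölder stable. For point clouds in $\mathbb R^d$, the best exponent in (4) lies between $1/(10(d+2))$ and $4/d$.

We have not determined the constant in front of $1/d$. In the balanced case, our upper bound on the exponent uses approximately optimal plans. Finally, $\eta$ measures global suboptimality, so the results do not certify arbitrary stationary points of a local solver.

## A Proof of Theorem 3.1

### A.1 Notation setup

Constants $C$ may change between lines and depend only on the parameters listed in the theorem. The symbol $\mathbb E$ averages over the noise in (3). The symbol $\mathsf E$ averages over auxiliary points, with the reference fixed.

Let $\zeta_k:=g-G_k$. We have $\sum_{j>k}a_j=a_k$, and $N_j\ge N_k^2$ for $j>k$. Therefore, for $k\ge1$ and level-$k$ cells $c,c'$,
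$$\|\zeta_k\|_{L^1(\mu^{\otimes2})}\le2a_kN_k^{-2},\qquad N_k^2\int_{c\times c'}|\zeta_k|\,d\mu^{\otimes2}\le N_k^{-1}.\tag{5}$$
Also $G_k(x,x)\ge\tau/2$ for every $k\ge0$. Since $\gamma_X\le\mu$, replacing $g$ by another uniformly bounded gauge $h$ changes each $Q(\gamma)$ by at most $C\|g-h\|_{L^1(\mu^{\otimes2})}$.

In A.2 and A.3, fix $\mathbb Y\in\mathcal C(d,A,R)$. At level $k$, write $N:=N_k$. For a plan $\gamma$, let $\gamma_{[c]}:=N\gamma(c\times\cdot)$ and define
$$u_c:=|\gamma_{[c]}|\in[0,1],\qquad H_{cc'}:=\langle g_Y,\gamma_{[c]}\otimes\gamma_{[c']}\rangle,$$
$$D_k(\gamma):=\frac1N\sum_c\big(H_{cc}+u_c(1-u_c)\big).$$

A **realization** of $\gamma$ is a random pair $(x,y)$ with $x\sim\mu$ and $y\in Y\cup\{\partial\}$, whose law restricted to $X\times Y$ is $\gamma$. Put $e:=\mathbf 1_{\{y\ne\partial\}}$, and set $g_Y=0$ whenever an argument is $\partial$. Primes denote independent copies, and $c,c'$ are the cells containing $x,x'$.

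### A.2 Near-optimal plans are almost constant on cells

**Lemma A.1.** *For every value of the noise, every $k\ge1$ and every $\eta$-optimal $\gamma$,*
$$D_k(\gamma)\le C\big(N^{-1/(d+2)}+\eta N/a_k\big).$$

*Proof.* Let $h:=G_{k-1}-a_k\mathbf 1_k$, and let $Q^h$ be the corresponding objective. By (5), $\|g-h\|_{L^1}\le3\sigma_k$. Hence $|Q-Q^h|\le Ca_kN^{-3/2}$.

Set $s_c:=2G_{k-1}(c,c)-a_k$. This number lies in $[\tau/2,C]$ and depends only on the level-$(k-1)$ parent of $c$. Expanding the square gives
$$Q^h(\gamma)=\langle|G_{k-1}-g_Y|^2-2\lambda,\gamma^{\otimes2}\rangle-\frac{a_k}{N^2}\sum_cs_cu_c+\frac{a_k}{N^2}\sum_c\big(2H_{cc}+s_cu_c(1-u_c)\big).$$
The first two terms depend only on the measures $\nu_p:=\gamma(p\times\cdot)$, where $p$ ranges over the parents. The last term is comparable to $a_kD_k(\gamma)/N$. Thus any plan $\gamma^*$ with the same measures $\nu_p$ satisfies
$$D_k(\gamma)\le C\big(D_k(\gamma^*)+N^{-1/2}+\eta N/a_k\big).\tag{6}$$

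We construct such a plan. Partition $Y$ into sets $Y_1,\dots,Y_n$ of diameter at most $r$, with $n\le Ar^{-d}$. A parent $p$ has $b=\sqrt N$ children, and $|\nu_p|\le b/N$. Starting at zero, place consecutive intervals $I_j$ of lengths $\nu_p(Y_j)$ inside $[0,b/N]$. Also cut $[0,b/N]$ into intervals $I'_c$ of length $1/N$, one for each child. On $c\times Y$, define
$$\gamma^*:=(N\mu|_c)\otimes\sum_{j:\,|I_j|>0}\frac{|I_j\cap I'_c|}{|I_j|}\,\nu_p|_{Y_j}.$$
This is a plan with the same $\nu_p$, and it is a coupling if $\gamma$ is one.

At most $n$ of the intervals $I'_c$ contain a right endpoint of some $I_j$ in their interior. Every other child is either unused, or fully transported into a single $Y_j$. Consequently
$$D_k(\gamma^*)\le r^2+(R^2+1)Ar^{-d}/b.$$
Take $r=b^{-1/(d+2)}$ and apply (6). ∎

**Lemma A.2.** *Every realization of a plan $\gamma$ satisfies*
$$\mathsf E|e-u_c|^2+\mathsf E|g_Y(y,y')-H_{cc'}|^2\le CD_k(\gamma).$$

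*Proof.* The first term is the average of $u_c(1-u_c)$.

For the second, note that $H_{cc'}$ is the conditional mean of $g_Y(y,y')$ given $c,c'$. Given these cells, draw independent copies $z,z'$ of $y,y'$. By symmetry of the gauge,
$$\mathsf E|g_Y(y,y')-H_{cc'}|^2=\tfrac12\mathsf E|g_Y(y,y')-g_Y(z,z')|^2\le2\mathsf E|g_Y(y,y')-g_Y(z,y')|^2.$$
If $y,z\in Y$, the last integrand is at most $4R^2g_Y(y,z)$, by the triangle inequality for $d_Y$. If exactly one of $y,z$ is $\partial$, it is at most $R^4$, and this event has conditional probability $2u_c(1-u_c)$. If both are $\partial$, it vanishes. ∎

### A.3 The noise separates competing alignments

Let $\eta_k:=N_k^{-5}$, and define
$$J_{cc'}(\gamma):=N^2\int_{(c\times Y)\times(c'\times Y)}(g-g_Y)\,d\gamma^{\otimes2}.$$

**Lemma A.3.** *There are random variables $W_{cc'}\ge0$ with $\mathbb EW_{cc'}\le Ca_k^{-1/2}N^{-3/4}$ such that all $\eta_k$-optimal plans $\gamma^1,\gamma^2$ to $\mathbb Y$ satisfy*
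$$|J_{cc'}(\gamma^1)-J_{cc'}(\gamma^2)|\le W_{cc'}.$$

*Proof.* Condition on all the noise except $t:=\sigma_k\xi_k(c,c')$, which is uniform on $[-\sigma_k,\sigma_k]$. This variable is added to $g$ on $m\in\{1,2\}$ blocks, each of mass $N^{-2}$.

Let $v(t)$ be the optimal value, defined for all real $t$. It is $CN^{-2}$-Lipschitz on $[-2,2]$ and continuous in the noise. If $\gamma$ is $\eta_k$-optimal at $t$ and $0<s\le1$, testing with $\gamma$ gives
$$v(t\pm s)\le v(t)+\eta_k\pm2smN^{-2}J_{cc'}(\gamma)+s^2mN^{-2}.$$
Use the minus sign for $\gamma^1$ and the plus sign for $\gamma^2$, and add. This yields
$$J_{cc'}(\gamma^1)-J_{cc'}(\gamma^2)\le W_{cc'}:=\frac{N^2}{2sm}\big(2v(t)-v(t+s)-v(t-s)+2\eta_k\big)+s.$$
Exchanging the plans bounds the absolute value. Taking them equal shows that $W_{cc'}\ge0$.

With $w(t):=v(t)-v(t-s)$, the second difference telescopes:
$$\int_{-\sigma_k}^{\sigma_k}\big(2v(t)-v(t+s)-v(t-s)\big)\,dt=\int_{-\sigma_k}^{-\sigma_k+s}w-\int_{\sigma_k}^{\sigma_k+s}w\le Cs^2N^{-2}.$$
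Hence $\mathbb EW_{cc'}\le Cs/\sigma_k+N^2\eta_k/s$. Choose $s=N\sqrt{\eta_k\sigma_k}\le1$. The bound becomes $CN\sqrt{\eta_k/\sigma_k}=Ca_k^{-1/2}N^{-3/4}$. ∎

Define
$$W_k:=N_k^{-2}\sum_{c,c'}W_{cc'}+N_k^{-1}\sum_cW_{cc},\qquad Z:=\sum_{k\ge1}N_k^{1/2}W_k.$$
Then $\mathbb EZ\le C\sum_k2^{k/2}N_k^{-1/4}\le C$.

**Lemma A.4.** *Let $\gamma^1,\gamma^2$ be $\eta_k$-optimal plans to $\mathbb Y$. For any realizations $(x,y^1)$ and $(x,y^2)$ sharing the same $x$,*
$$\mathsf E|e^1-e^2|+\mathsf E\big|g_Y(y^1,y^{1\prime})-g_Y(y^2,y^{2\prime})\big|^2\le C(1+Z)N_k^{-1/(d+2)}.$$

*Proof.* Put $\varepsilon:=(1+Z)N^{-1/(d+2)}$. Then $W_k\le\varepsilon$, and Lemma A.1 gives $D_k(\gamma^i)\le C\varepsilon$. By (5),
$$\big|J_{cc'}(\gamma^i)-G_k(c,c')u^i_cu^i_{c'}+H^i_{cc'}\big|\le N^{-1}.\tag{7}$$

First take $c=c'$. Since $G_k(c,c)\ge\tau/2$,
$$\tfrac\tau2\big|(u_c^1)^2-(u_c^2)^2\big|\le W_{cc}+H^1_{cc}+H^2_{cc}+2N^{-1}.$$
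We also have
$$|u_c^1-u_c^2|\le\big|(u_c^1)^2-(u_c^2)^2\big|+u_c^1(1-u_c^1)+u_c^2(1-u_c^2).$$
Averaging gives $\mathsf E|u_c^1-u_c^2|\le C\varepsilon$.

Now use (7) for all pairs of cells to obtain $\mathsf E|H^1_{cc'}-H^2_{cc'}|\le C\varepsilon$. These differences are bounded, so their mean squares are also at most $C\varepsilon$. Lemma A.2 and the triangle inequality in $L^2$ finish the proof, since $|e^1-e^2|=|e^1-e^2|^2$. ∎

### A.4 Changing the target

The next lemma holds for any bounded reference. Its constants depend only on $\lambda$ and on bounds for the three gauges.

**Lemma A.5.** *Let $\delta>PGW_\lambda(\mathbb Y^1,\mathbb Y^2)$. Then $|F(\mathbb Y^1)-F(\mathbb Y^2)|\le C\delta$. Moreover, if $(x,y^2)$ realizes an $\eta$-optimal plan to $\mathbb Y^2$, one can adjoin $\tilde y$ so that $(x,\tilde y)$ realizes an $(\eta+C\delta)$-optimal plan $\tilde\gamma$ to $\mathbb Y^1$, and*
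$$\mathsf E|e^2-\tilde e|+\mathsf E\big|g_{Y^2}(y^2,y^{2\prime})-g_{Y^1}(\tilde y,\tilde y')\big|^2\le C\delta.\tag{8}$$

*Proof.* All the quantities to be estimated are bounded, so we may assume $\delta\le1$. Choose a plan $\beta$ between $\nu^2$ and $\nu^1$ whose PGW cost is at most $\delta^2$. Write $\beta(dy^2,dy^1)=\nu^2(dy^2)B(y^2,dy^1)$, where $B$ is sub-Markov.

Let $(x,y^2)$ realize any plan $\gamma^2$. Draw $\tilde y$ from $B(y^2,\cdot)$, sending the missing mass to $\partial$. If $y^2=\partial$, set $\tilde y=\partial$. The law of $(y^2,\tilde y)$ on $Y^2\times Y^1$ is dominated by $\beta$, so $\tilde\gamma$ is a plan. For $\lambda=\infty$, it is a coupling and no mass is lost. For $\lambda<\infty$,
$$\mathsf E|e^2-\tilde e|\le|\nu^2|-|\beta|\le\big(|\nu^2|^2-|\beta|^2\big)^{1/2}\le\delta/\sqrt\lambda.$$

On $\{\tilde e=\tilde e'=1\}$, the difference of the two target gauges has $L^2$ norm at most $\delta$. Off this event, it vanishes unless mass was lost in one of the two copies. This proves (8).

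Since $Q(\gamma)=\mathsf E[ee'(|g-g_Y|^2-2\lambda)]$, the same two bounds and Cauchy-Schwarz give $|Q(\tilde\gamma)-Q(\gamma^2)|\le C\delta$. Taking infima, and then exchanging the targets, gives the estimate on $F$. Near-optimality of $\tilde\gamma$ follows. ∎

### A.5 Conclusion

Let $Z$ be the variable constructed for $\mathbb Y^1$. Fix $\delta>PGW_\lambda(\mathbb Y^1,\mathbb Y^2)$, and put $\bar\eta:=\eta+C\delta$, with $C\ge1$ as in Lemma A.5.

If $\bar\eta>\eta_1$, then $\Delta\le C\bar\eta^\theta$ because $\Delta$ is bounded. Otherwise, choose $k$ with $\eta_{k+1}<\bar\eta\le\eta_k$. Since $\eta_{k+1}=N_k^{-10}$, we have $N_k^{-1/(d+2)}\le\bar\eta^\theta$.

Take $x\sim\mu$ and an independent uniform variable $U\in[0,1]$. Set $e^i:=\mathbf 1_{\{U<f^i(x)\}}$. When $e^i=1$, draw $y^i$ from $\gamma^i_x$, conditionally independently for $i=1,2$. On $\{e^1=e^2=1\}$ the joint law is $\pi$, and $|\gamma^1|+|\gamma^2|-2|\pi|=\mathsf E|e^1-e^2|$. Therefore
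$$\Delta(\gamma^1,\gamma^2)\le\mathsf E\big|g_{Y^1}(y^1,y^{1\prime})-g_{Y^2}(y^2,y^{2\prime})\big|^2+2\lambda\,\mathsf E|e^1-e^2|.$$

Adjoin $\tilde y$ as in Lemma A.5. Both $\gamma^1$ and $\tilde\gamma$ are $\eta_k$-optimal for $\mathbb Y^1$. Lemma A.4 and (8) give
$$\Delta(\gamma^1,\gamma^2)\le C(1+Z)\bar\eta^\theta+C\delta\le C(1+Z)(\delta+\eta)^\theta.$$
Let $\delta$ decrease to $PGW_\lambda(\mathbb Y^1,\mathbb Y^2)$, and set $L:=C(1+Z)$. ∎

## B Proofs of Corollary 3.2 and Proposition 3.3

**Part (1).** Optimal plans to $\mathbb Y^1$ exist by compactness and continuity. When $L<\infty$, any two of them have $\Delta=0$.

In particular, $\Delta(\gamma,\gamma)=0$. By continuity, any two points $(y,z),(y',z')$ in the support $\Sigma$ of the target marginal of $\pi$ satisfy $d_Y(y,y')=d_Y(z,z')$. For $\gamma_X$-almost every $x$, the set $\Sigma$ contains $\operatorname{supp}\gamma_x\times\operatorname{supp}\gamma_x$. Comparing $(y,y)$ with $(y,z)$ shows that $\gamma_x$ is a Dirac mass.

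For two optimal plans, the vanishing of (1) now gives equal first marginals and equal kernels $k_\gamma$.

**Part (2).** Combine (2) and (4). Under the stated condition on finite $\lambda$, the integrand of $Q$ is negative. If $|\gamma^i|<|\nu^i|\le1$, adding a small multiple of the product of the unused marginals lowers $Q$. Thus optimal plans have $|\gamma_c^i|=0$.

**Part (3).** By part (1), $\Delta=\|k_{\gamma^1}-k_{\gamma^2}\|^2_{L^2(\mu^{\otimes2})}$ almost surely. A plan that is optimal for a nearby value of the noise is nearly optimal for the given value. By (4), the kernel therefore depends continuously on the noise on $\{L<\infty\}$, and so it is measurable. Take expectations in (2) and (4).

**Part (4).** Matching the uncontaminated mass to itself gives $PGW_\lambda^2(\mathbb Y^1,\mathbb Y^2)\le\lambda t(2|\nu^1|+t)$. Apply (4). ∎

**Proposition 3.3.** Spread each plan uniformly over the level-$k$ cells of $X$. This leaves $\Delta$ unchanged. The lifted plans are $\eta$-optimal for $(X,G_k,\mu)$, because that objective depends only on the projection of a plan to the cells. By (5), they are $(\eta+CN_k^{-2})$-optimal for $\mathbb X$. Apply Theorem 3.1. ∎

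## C Proof of Theorem 4.1

### C.1 Notation setup and a separation lemma

Constants may now depend on the law of the reference, but not on $n$. All infima of $Q$ below are measurable, since they can be taken over countable $L^1$-dense families of plans.

For $y,z\in(\mathbb R^d)^n$, define
$$\operatorname{sep}_m(y,z):=\min_\pi\sum_{i,j,i',j'}\big(|y_i-y_{i'}|^2-|z_j-z_{j'}|^2\big)^2\pi_{ij}\pi_{i'j'}.$$
The minimum is over nonnegative matrices with row and column sums at most $1/n$ and total mass at least $m$. It is continuous and symmetric in $(y,z)$.

**Lemma C.1.** *Fix $m\in(0,1]$.*

1. *If all $y_i,z_j$ are independent samples from a compactly supported bounded density $\rho$, then, for some $c>0$, $\operatorname{sep}_m(y,z)\ge cn^{-2/d}$ with probability tending to one.*
2. *If $mn\ge3$, then $\operatorname{sep}_m>0$ outside a finite union $\mathcal W$ of algebraic sets of codimension at least two. The set $\mathcal W$ is invariant under exchanging $y$ and $z$.*

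*Proof.* (1) Choose $w>0$ so that every slab of width $2w$ has $\rho$-measure at most $m/4$. By the Vapnik-Chervonenkis uniform law of large numbers, with probability tending to one, every such slab contains at most $mn/2$ of the $z_j$.

Let $\pi$ be feasible with cost $\kappa$, and draw $(I,J)$ from $\pi/|\pi|$. Each value of $J$ has probability at most $1/(mn)$. Hence the covariance $\Sigma$ of $z_J$ is at least $(w^2/2)\mathrm{Id}$.

Let $\hat y,\hat z$ be the centered versions of $y_I,z_J$. Centering a kernel in both variables is a contraction in $L^2$, so
$$\mathsf E\big(\langle\hat z,\hat z'\rangle-\langle\hat y,\hat y'\rangle\big)^2\le\kappa/(4m^2).$$
Multiply the expression in parentheses by $\hat z'$ and average over the primed copy. Cauchy-Schwarz gives $\mathsf E|\Sigma\hat z-B\hat y|^2\le C\kappa$, where $B:=\mathsf E[\hat z\hat y^\top]$. Thus
$$\mathsf E|z_J-T(y_I)|^2\le C_1\kappa$$
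for an affine map $T$ in a fixed bounded family.

Put $\varepsilon:=c_1n^{-1/d}$. If $\kappa\le\varepsilon^2/(2C_1)$, then at least $mn/2$ of the $z_j$ lie within $\varepsilon$ of $\{T(y_i)\}_i$. Replacing $\varepsilon$ by $2\varepsilon$, we may take $T$ from a fixed net of $n^{O(1)}$ affine maps.

For fixed $T$ and $y$, this $2\varepsilon$-neighborhood has $\rho$-measure at most $Cc_1^d$, which is at most $m/4$ for small $c_1$. Hoeffding's inequality and a union bound show that the event has probability at most $n^{O(1)}e^{-m^2n/8}$.

(2) The matrix $n\pi$ is a fractional bipartite matching of size at least three. Its support therefore contains a matching of size three. If its cost is zero, then after relabeling,
$$|z_1-z_2|=|y_1-y_2|,\qquad|z_1-z_3|=|y_1-y_3|.$$
With the other variables fixed, these equations confine each of $z_2,z_3$ to a sphere. Let $\mathcal W$ be the union of these sets over all labelings. ∎

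Let $\mathbb Y(y,z)$ be the cloud with a **positive cluster** $\{he_1+y_i\}_i$ and a **negative cluster** $\{-he_1-z_i\}_i$. The offset $h$ is chosen below. Each point has mass $1/n$ if $\lambda<\infty$, and mass $1/(2n)$ if $\lambda=\infty$. Reflection in the origin takes $\mathbb Y(y,z)$ to $\mathbb Y(z,y)$.

We also use the following concentration estimate. Index plans by the labels of the points. For bounded gauges and points in a fixed ball, moving one point changes every $Q(\gamma)$ by at most $C/n$. By the Efron-Stein inequality, for independent points and any fixed family $\Gamma$ of labeled plans,
$$\operatorname{Var}\Big(\inf_{\gamma\in\Gamma}Q(\gamma)\Big)\le C/n.\tag{9}$$

### C.2 Proof of Theorem 4.1: Part (1)

Write $F(y)$ for the optimal value against the cloud with mass $1/n$ at each $y_i$.

**Choosing the sampling law.** Rescaling a plan preserves the sign of $Q$, so nontriviality can be witnessed by clouds of mass one. By Lemma A.5, a countable dense family of such clouds suffices. Hence there are a cloud $\mathbb Y_*$, constants $\kappa,M>0$, and an event $E$ of positive probability on which $|g|\le M$ and $F(\mathbb Y_*)\le-4\kappa$.

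Let $\rho$ be the convolution of the measure of $\mathbb Y_*$ with the uniform law on a sufficiently small ball. Let $y,z$ be independent samples of size $n$ from $\rho$. For a fixed reference, let $\Phi(s)$ be the mean of $F(sy)$ over the sample. By Lemma A.5 and the law of large numbers, $\Phi(1)\le-2\kappa$ on $E$ for all large $n$.

The integrand of $Q$ is at least $-2\lambda$, and it is nonnegative when $g_Y\ge M+\sqrt{2\lambda}$. Since $\rho$ has bounded density,
$$\Phi(s)\ge-2\lambda\big(n^{-1}+Cs^{-d}\big).$$
We can therefore fix $S\ge2$ such that, on $E$ and for large $n$, $\Phi(s)\ge-\kappa/2$ for all $s\ge S$. On $[1,S+1]$, the function $\Phi$ is $C$-Lipschitz.

**Finding a scale at which the cost increases.** Let $t:=Tn^{-1/2}$, where $T$ is a large constant, and let $s_j:=1+jt$. On $E$, the sequence $\Phi(s_j)$ first exceeds $-\kappa$ after at most $S/t$ steps. Those steps have total increment at least $\kappa$, and each is at most $Ct$. So at least $\kappa/(2Ct)$ indices satisfy
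$$\Phi(s_j)\le-\kappa,\qquad\Phi(s_{j+1})-\Phi(s_j)\ge\kappa t/(2S).\tag{10}$$
By averaging, there is a deterministic $j$ for which (10) holds on an event $E'\subset E$ of probability at least $p_1>0$. Here $p_1$ is independent of $n$ and $T$.

Fix a reference in $E'$. If $T$ is large, (9) and Chebyshev's inequality show that, with sample probability at least $3/4$,
$$F(s_jy)<F(s_{j+1}z),\qquad F(s_jz)<F(s_{j+1}y),\qquad F(s_jy),\,F(s_jz)\le-\kappa/2.\tag{11}$$

**Forcing a choice between the clusters.** Choose $h$ so large that all squared distances between the two clusters exceed $M+2\sqrt\lambda$. The integrand of $Q$ is then at least $2\lambda$ on pairs from different clusters.

Suppose a plan splits between the clusters as $\gamma=\alpha+\beta$, with $0<|\beta|\le|\alpha|$. Then
$$Q(\gamma)-Q(\alpha)\ge4\lambda|\alpha||\beta|-2\lambda|\beta|^2>0.$$
Thus every optimal plan uses only one cluster, and that cluster has the smaller value of $F$. If this value is at most $-\kappa/2$, the plan has mass at least $m:=\sqrt{\kappa/(4\lambda)}$.

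Set
$$\mathbb Y^1_n:=\mathbb Y(s_jy,s_{j+1}z),\qquad\mathbb Y^2_n:=\mathbb Y(s_{j+1}y,s_jz).$$
Matching labels shows that their PGW distance is at most $Ct$. Under (11), every optimal $\gamma^1$ uses the copy of $s_jy$, and every optimal $\gamma^2$ uses the copy of $s_jz$. Distinguishing the cases $|\pi|\ge m/2$ and $|\pi|<m/2$ in (1) gives
$$\Delta(\gamma^1,\gamma^2)\ge\min\{\operatorname{sep}_{m/2}(y,z),\,\lambda m^2\}.\tag{12}$$

By Lemma C.1(1) and Fubini's theorem, for each large $n$ some sample has $\operatorname{sep}_{m/2}(y,z)\ge cn^{-2/d}$ and satisfies (11) with reference probability at least $p_1/2$. This proves the first assertion.

Finally, (4) would imply $\mathbb EL\ge cn^{\theta/2-2/d}$, which is bounded only if $\theta\le4/d$. ∎

### C.3 Proof of Theorem 4.1: Part (2)

Suppose (4) holds for some $\theta>0$. Take $h=1$, and let $\mathbb Y_0$ have mass $1/2$ at each of $\pm e_1$.

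**The two-point target.** A coupling to $\mathbb Y_0$ is a function $a:X\to[0,1]$ of mean $1/2$, giving the probability of the positive point. These functions form a weak-* compact set. The objective is weak-* continuous on it, because $g$ defines a compact operator on $L^2(\mu)$.

For two couplings, let $w\in\{\pm1\}$ be the product of their signs under the gluing $\pi$. Direct calculation gives
$$\Delta=8\big(1-(\mathsf Ew)^2\big).\tag{13}$$
By (4), almost surely all pairs of optimal plans have $\Delta=0$. The two signs are conditionally independent given $x$. Therefore (13) shows that the optimal plans are exactly $\mathbf 1_V$ and $1-\mathbf 1_V$, for some set $V$ of measure $1/2$.

For a measurable set $B$, define
$$t_B(\gamma):=\gamma(B\times\text{positive cluster})-\mu(B)/2.$$
Approximate $V$ by a set $B$ from a fixed countable generating algebra. Both optimal plans then satisfy $|t_B|>1/8$, and by compactness so do all sufficiently near-optimal plans. By countability, we may fix $B$, constants $\kappa,M>0$, and an event $E$ of positive probability with the following property. On $E$, we have $|g|\le M$, and every $\kappa$-optimal plan to $\mathbb Y_0$ satisfies $|t_B|>1/8$.

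**Two nearly tied alignments.** Sample $y,z$ independently from the uniform law on a small ball centered at zero. Choose the ball so that, on $E$, collapsing the two clusters changes every $Q(\gamma)$ by at most $\kappa/4$. Every $\kappa/2$-optimal plan to $\mathbb Y(y,z)$ then has $|t_B|>1/8$.

Let $F_\pm$ be the infimum of $Q$ over plans with $\pm t_B\ge0$, so that $F=\min(F_+,F_-)$. Exchanging $y$ and $z$ exchanges $F_+$ and $F_-$. Thus they have the same mean over the sample. By (9), for each reference in $E$, we have $|F_+-F_-|\le Cn^{-1/2}$ with sample probability at least $3/4$.

For large $n$, this gives two $Cn^{-1/2}$-optimal plans with $t_B(\gamma^+)>1/8$ and $t_B(\gamma^-)<-1/8$. Their gluing gives mass at least $1/4$ to the event that $\gamma^+$ uses the positive cluster and $\gamma^-$ uses the negative one. Hence
$$\Delta(\gamma^+,\gamma^-)\ge\operatorname{sep}_{1/4}(y,z).\tag{14}$$

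Lemma C.1(1) and Fubini's theorem give one cloud for which such plans exist and satisfy $\Delta\ge cn^{-2/d}$, with reference probability at least $\mathbb P(E)/2$. Apply (4) with both targets equal to this cloud and $\eta=Cn^{-1/2}$. Again $\mathbb EL\ge cn^{\theta/2-2/d}$, so $\theta\le4/d$. ∎

### C.4 Proof of Theorem 4.1: Part (3)

Suppose that some choice of optimal plans is continuous in the sense that no such sequence exists. We first find an open ball $\mathcal U\subset(\mathbb R^d)^n$, consisting of configurations of distinct points, and assign a sign $o(y,z)$ to every $(y,z)\in\mathcal U^2$.

*If $\lambda<\infty$,* use the constants of C.2 and take $n$ large with $mn/2\ge3$. Since $\Phi(1)\le-2\kappa$, we can choose $\mathcal U$ so that $F\le-\kappa$ on it. For large $h$, the chosen plan to $\mathbb Y(y,z)$ uses one cluster and has mass at least $m$. Let $o(y,z)$ be the sign of that cluster, and put $m_0:=m/2$.

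*If $\lambda=\infty$,* take $h=1$ and $n=12$. Continuity along the constant sequence at $\mathbb Y_0$, together with (13), shows that its chosen plan is $\mathbf 1_V$ for some $V$. Choose $\mathcal U$ sufficiently close to the zero configuration. By continuity at $\mathbb Y_0$ and (13), the chosen plan to $\mathbb Y(y,z)$ satisfies $|t_V|>1/8$, because $\mathsf Ew=4t_V$ after the clusters are collapsed. Let $o(y,z)$ be the sign of $t_V$, and put $m_0:=1/4$.

In both cases, the arguments for (12) and (14) give a constant $c>0$ with the following property. If $o(y,z)=+$ and $o(\bar y,\bar z)=-$, then the two chosen plans satisfy
$$\Delta\ge\min\{\operatorname{sep}_{m_0}(y,\bar z),\,c\}.$$
By Lemma C.1(2) and the assumed continuity, $o$ is locally constant on $\mathcal U^2\setminus\mathcal W$. This set is connected, since $\mathcal W$ has codimension at least two. So $o$ is constant on it.

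However, $\mathbb Y(y,z)$ and $\mathbb Y(z,y)$ are at distance zero, so their chosen plans have $\Delta=0$. Reflecting one cloud onto the other reverses the sign of its plan and preserves $\Delta$. The same lower bound then forces $o(z,y)=-o(y,z)$ outside $\mathcal W$. This contradicts the constancy of $o$. ∎
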